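\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\Leb}{\mathrm{Leb}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\wh}[1]{\widehat{#1}}
\DeclareMathOperator{\sgn}{sgn}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{informal}{Informal Theorem}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
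\theoremstyle{remark}
\newtheorem{rmk}[theorem]{Remark}

\title{A Dimension Barrier for Smoothness-Based Inference\\ on Optimal Policy Values with Non-Responders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The value of an optimal treatment policy is hard to estimate when part of the population does not respond to treatment. Softmax smoothing still gives asymptotically linear estimates, provided a margin condition holds and the outcome regression is learned quickly. We show that coordinatewise smoothness can guarantee such conclusions only if non-response depends on very few continuous covariates. Consider a binary treatment, bounded non-degenerate outcomes, and a covariate density bounded above and below on a cube. Fix \emph{any} such law that satisfies the margin density condition with exponent $\delta$ and whose set of non-responders contains a ball and depends on $r$ coordinates. Allow arbitrarily small perturbations that keep the margin exponent and all of the law's coordinatewise Nikolskii smoothness. Over these laws, no estimator is everywhere asymptotically linear if $r\ge2$, and none is everywhere root-$n$ consistent if $r\ge3$. The failure occurs at a fixed law, even when the design is known. For $r\ge3$ and perturbations measured in $L^p$ seminorms with $p<\infty$, the minimax error is at least of order $(n\log n)^{-(1+\delta)/(2+\delta r)}$. For known designs we give an estimator showing, on explicit examples, that both thresholds and this rate are sharp.
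\end{abstract}

\section{Introduction}

How much could be gained by giving each unit the treatment that suits it best? Let $Z=(X,A,Y)\sim P$ consist of covariates, a binary treatment and an outcome. Write $Q_P(a,x):=\E[Y\mid A=a,X=x]$, and let $\tau_P:=Q_P(1,\cdot)-Q_P(0,\cdot)$ be the conditional average treatment effect (CATE). Under consistency and ignorability, the answer is determined by the optimal policy value
\[
V(P):=\E\Big[\max_a Q_P(a,X)\Big]=\E[Q_P(0,X)]+\E[\tau_P(X)_+].
\]
This functional is irregular when the set of \emph{non-responders} $\{\tau_P=0\}$ has positive probability.

Luedtke and van der Laan \cite{LvdL} and Shi, Lu and Song \cite{SLS} obtain root-$n$ confidence intervals despite this irregularity. Whitehouse, Chen, Austern and Syrgkanis \cite{WCAS} go further: their softmax estimator is asymptotically linear even with non-responders. They assume that $|\tau_P(X)|$ has density $O(t^{\delta-1})$ just above zero, and their conditions on the nuisance estimates imply
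\begin{equation}\label{eq:rate}
\|\wh\tau_n-\tau_P\|_2=o_P(a_n),\qquad a_n:=n^{-\frac{2+\delta}{4(1+\delta)}}.
\end{equation}
The same exponent appears in \cite{LvdL}. Since $a_n$ is slower than $n^{-1/2}$, one might expect \eqref{eq:rate} to hold whenever the CATE is smooth enough. One might also hope that a better estimator could relax it.

We show that both hopes are limited by non-response itself. A CATE that vanishes on part of a continuous covariate space must leave zero somewhere. The margin condition makes it leave quickly, while smoothness makes it leave slowly. Once this conflict is taken into account, a barrier appears that involves neither the margin exponent nor the degree of smoothness. It involves only the number of covariates that determine who fails to respond.

\subsection{Our Contributions and Overview}

Call the number $r$ of coordinates on which $\{\tau_P=0\}$ depends the \emph{non-response dimension}. Throughout, outcomes are bounded, propensities are bounded away from zero, and $X$ has a density bounded above and below on $[0,1]^d$.

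\begin{itemize}
\item In Section~\ref{sec:lower} we prove lower bounds around a given law $P_0$. The statistician may know $P_0$, and we impose no smoothness on it.

\begin{informal}
Let $P_0$ satisfy the density condition with exponent $\delta$. Suppose its set of non-responders contains a ball and that treated outcomes have variance bounded away from zero on that set. Let $\calN$ consist of the laws that share the design, the margin exponent and all the coordinatewise Nikolskii smoothness of $P_0$, with finitely many constants specified to within any given $\epsilon>0$.
\begin{enumerate}
\item If $r\ge2$, no estimator of $V$ is asymptotically linear at every law in $\calN$, and no learner satisfies \eqref{eq:rate} at every law in $\calN$.
\item If $r\ge3$, then for every estimator there is a fixed $P\in\calN$ under which $\sqrt n\,|\wh V_n-V(P)|\to\infty$ in probability along a subsequence.
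\end{enumerate}
\end{informal}

The statements about $V$ also hold when the density condition is replaced by knowledge of the whole margin function of $P_0$ up to a factor $1+\epsilon$. This covers a hard gap around zero, provided the gap is small relative to the outcome variance. For $r\ge3$ and seminorms with $p<\infty$, Theorem~\ref{thm:rate} adds the minimax lower bound $(n\log n)^{-(1+\delta)/(2+\delta r)}$.

\item In Section~\ref{sec:upper} we show that these results cannot be strengthened in general. For a known design, we replace the softmax by a band-limited smoother that has an exactly unbiased estimate. On smoothness classes containing explicit examples, the resulting estimator is asymptotically linear for $r=1$, has error $O(n^{-1/2})$ for $r=d=2$, and attains the lower bound, logarithm included, for $r=d\ge3$.
\end{itemize}

The lower bounds rest on two observations. First, the edge of the set of non-responders is at least as large as a hypersurface. At every small scale $h$, a set of probability of order $h$ is therefore already in transition between zero and non-zero effects (Proposition~\ref{prop:ceiling}). Smoothness and margin conditions that tolerate this must also tolerate bumps of width $h$ on a further set of probability of order $h$. Second, whether such bumps can be detected does not depend on their height. Taller bumps are easier to see, but they also move the value by $n^{-1/2}$ at a smaller sample size, and the two effects cancel.

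\subsection{Related Work}

\paragraph{Inference on Optimal Policy Values:}
Hirano and Porter \cite{HP} rule out regular and locally unbiased estimators at irregular laws. That leaves room for pointwise root-$n$ inference, which is what \cite{LvdL,SLS,WCAS} provide under rate conditions, and it is this pointwise goal that we study. Chen, Chen and Gao \cite{CCG} prove root-$n$ normality when the CATE has non-vanishing gradient on its zero set, which excludes non-response. The closest lower bound for the policy value that we know of is by Koch, Chou, Bibaut and Kallus \cite{KCBK}. They find a logarithmic minimax rate in a Gaussian sequence model with weak signals, with no smoothness or margin condition.

\paragraph{Margin Conditions and Smoothness:}
Audibert and Tsybakov \cite{AT} pointed out that the two conditions compete. Their Proposition~3.4 shows that an $s$-H\"older regression function cannot cross the decision threshold if $\delta\min\{s,1\}>1$. Proposition~\ref{prop:ceiling} is in the same spirit. It concerns flat parts rather than crossings, and it covers every order $s$, every $L^p$ scale and every margin function.

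\paragraph{Estimation of Non-Smooth Functionals:}
Moment matching for $L^1$ norms, and unbiased estimation of a Fourier or polynomial approximation, come from Lepski, Nemirovski and Spokoiny \cite{LNS} and Cai and Low \cite{CL}. Han, Jiao and Mukherjee \cite{HJM} obtain the rate $(n\log n)^{-s/(2s+1)}$ over univariate Nikolskii balls with $p<\infty$, without a margin condition. Collier, Comminges and Tsybakov \cite{CCT} treat sparse means. We adapt these methods. We also use Ingster's second moment calculation for sparse mixtures \cite{Ing}, and we superpose scales to obtain a single bad law, as in \cite{RB,AGK}. Our contribution is to fit these constructions inside the smoothness and margin of an arbitrary given law with non-responders, and to identify the thresholds that result.

\subsection{Notation}

Norms $\|\cdot\|_p$ refer to Lebesgue measure $\Leb$ on $[0,1]^d$. We write $\mathbf e_i$ for the $i$th basis vector, $\ii:=\sqrt{-1}$, and $\sgn(0):=0$. Positive constants $c,C$, and those hidden in $\lesssim$ and $\asymp$, may change from line to line. Estimators may be randomized. An estimator is \emph{asymptotically linear at $P$} if
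\[
\sqrt n\,(\wh V_n-V(P))=n^{-1/2}\sum_{l=1}^n\varphi_P(Z_l)+o_P(1)
\]
for some mean-zero $\varphi_P\in L^2(P)$, which may depend on $P$ in any way.

\section{Problem Formulation and Preliminaries}\label{sec:back}

\subsection{The Model and the Non-Response Dimension}

\begin{assumption}\label{ass:model}
We observe $n$ i.i.d.\ copies of $Z\in[0,1]^d\times\{0,1\}\times[-1,1]$. For some $\eta>0$:
\begin{enumerate}
\item (Continuous Covariates) $X$ has a density $f$ with $\eta\le f\le1/\eta$.
\item (Positivity) The propensity $e(a\mid x):=P(A=a\mid X=x)$ is at least $\eta$.
\end{enumerate}
\end{assumption}

We call $(f,e)$ the \emph{design}, and write $T_P:=\{x:\tau_P(x)=0\}$.

\begin{definition}
Coordinate $i$ is \emph{active} for $P$ if $\one_{T_P}$ is not almost everywhere equal to a function of the other coordinates. The \emph{non-response dimension} $r(P)$ is the number of active coordinates.
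\end{definition}

Thus $r(P)\ge1$ exactly when $0<P(X\in T_P)<1$. A set defined by thresholding one covariate, as in the non-parametric simulations of \cite{WCAS}, has $r=1$. A ball inside the cube has $r=d$.

\subsection{Margin Conditions and Smoothness}

The \emph{margin function} and its inverse are
\[
F_P(t):=P(0<|\tau_P(X)|\le t),\qquad q_P(y):=\inf\{t>0:F_P(t)\ge y\},\quad 0<y\le P(X\notin T_P).
\]
They satisfy $0<q_P\le2$ and
\begin{equation}\label{eq:quantile}
P\big(0<|\tau_P(X)|<q_P(y)\big)\le y\le F_P(q_P(y)).
\end{equation}
The next condition is the two-treatment case of Assumption~2 of \cite{WCAS}. It implies $F_P(t)\lesssim t^\delta$ for all $t>0$.

\begin{assumption}\label{ass:margin}
For constants $\delta,c_0,H>0$, the law of $|\tau_P(X)|$ has a density on $(0,c_0)$ that is at most $Ht^{\delta-1}$.
\end{assumption}

We measure smoothness one coordinate at a time. For $s>0$, $1\le p\le\infty$ and $k:=\lfloor s\rfloor+1$, define the Nikolskii seminorm
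\[
|g|_{i,s,p}:=\sup_{z>0}z^{-s}\|\Delta^k_{i,z}g\|_p,\qquad
\Delta^k_{i,z}g(x):=\sum_{l=0}^k(-1)^{k-l}\binom kl g(x+lz\mathbf e_i).
\]
The norm is taken over those $x$ for which all $k+1$ points lie in the cube. These seminorms are finite for H\"older functions of order $s$ (with $p=\infty$), and for Sobolev and Besov functions of order $s$ in $L^p$. Small $p$ accommodates kinks and jumps. The following result is proved in Appendix~\ref{app:ceiling}.

\begin{prop}[Non-Response Limits Smoothness]\label{prop:ceiling}
Let $P$ satisfy Assumption~\ref{ass:model}, let $i$ be active, and suppose $|\tau_P|_{i,s,p}<\infty$. Then $q_P(y)\lesssim y^{s-1/p}$. In particular, if $F_P(t)\lesssim t^\delta$, then
\[
s\le\frac1\delta+\frac1p .
\]
\end{prop}

No regularity of $T_P$ is needed. For example, take a bounded density ($\delta=1$) and a population in which some but not all units respond. The CATE then cannot be H\"older of any order above one.

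\section{Limits of Inference on the Value of the Optimal Treatment Policy}\label{sec:lower}

We fix a law $P_0$, and write $Q_0,\tau_0,T_0,F_0,q_0$ and $r$ for the associated objects.

\begin{assumption}\label{ass:center}
The law $P_0$ satisfies Assumption~\ref{ass:model}, $r\ge1$, and $T_0$ contains an open ball. Moreover, $\Var(Y\mid A=1,X=x)\ge v>0$ for $x\in T_0$.
\end{assumption}

The following models describe a statistician who knows that the truth is essentially as well behaved as $P_0$.

\begin{definition}\label{def:nbhd}
Fix $\epsilon>0$ and a finite list $\calL$ of triples $(i,s,p)$ with $|\tau_0|_{i,s,p}<\infty$. A law $P\ll P_0$ is a \emph{perturbation} of $P_0$ if the following hold.
\begin{enumerate}
\item (Same Experiment) $P$ has the design and the control regression of $P_0$. Also, $\tau_P=\tau_0$ outside a subset of $T_0$ of probability at most $\epsilon$.
\item (Same Smoothness) $|\tau_P|_{i,s,p}<\infty$ for \emph{every} triple with $|\tau_0|_{i,s,p}<\infty$, and $|\tau_P-\tau_0|_{i,s,p}\le\epsilon$ for every triple in $\calL$.
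\end{enumerate}
We control the margin in either of two ways.
\begin{itemize}
\item If $P_0$ satisfies Assumption~\ref{ass:margin} with $(\delta,c_0,H)$, then $\calN_\delta$ is the set of perturbations that satisfy it with $(\delta,c_0,H+\epsilon)$.
\item If $q_0(0+)<v/2$, then $\calN_F$ is the set of perturbations with $F_P(t)\le(1+\epsilon)F_0(t)$ for all $t>0$.
\end{itemize}
\end{definition}

The condition $q_0(0+)<v/2$ is automatic unless the non-zero effects are bounded away from zero. In that case it leaves room for an effect of the smallest permitted size.

\begin{theorem}[Dimension Barrier]\label{thm:main}
Let $P_0$ satisfy Assumption~\ref{ass:center}. For any $\epsilon$ and $\calL$, let $\calN$ be $\calN_\delta$ or $\calN_F$, under the respective condition in Definition~\ref{def:nbhd}. Let $\wh V_n$ be any sequence of estimators.
\begin{enumerate}
\item (No Asymptotic Linearity) If $r\ge2$, there is a $P\in\calN$ at which $\wh V_n$ is not asymptotically linear.
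\item (No Root-$n$ Consistency) If $r\ge3$, there are a $P\in\calN$ and $n_j\to\infty$ such that $\sqrt{n_j}\,|\wh V_{n_j}-V(P)|\to\infty$ in $P$-probability.
\end{enumerate}
\end{theorem}

The second part applies to the midpoint of a confidence interval. If $r\ge3$ and the interval has length $O_P(n^{-1/2})$ at every law in $\calN$, then at some fixed law its coverage tends to zero along a subsequence. The full proof is in Appendix~\ref{app:lower}; the calculation behind the thresholds is short.

\begin{proof}[Proof Sketch for Theorem~\ref{thm:main}]
Divide part of $T_0$ into about $h^{-r}$ cells of width $h$ in the active coordinates. In a random fraction $m\asymp h$ of the cells, place a bump with a random sign and the smallest height $t$ that the margin allows. Proposition~\ref{prop:ceiling} implies that these bumps respect all the smoothness of $\tau_0$. They raise the value by about $ht$, which is a large multiple of $n^{-1/2}$ for a suitable $n\asymp(ht)^{-2}$. At this sample size, the $\chi^2$ divergence of the mixture from $P_0^n$ is at most of order
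\[
h^{-r}m^2(nh^rt^2)^2\asymp h^{r-2}.
\]
The height has cancelled. For $r\ge3$ the bumps are invisible. For $r=2$ the mixture is contiguous and barely changes the variance of any fixed sample average, so an asymptotically linear estimator misses the change in value. Superposing rapidly decreasing scales gives a single bad law.
\end{proof}

Theorem~\ref{thm:main} does not contradict Theorem~3.3 of \cite{WCAS}. The same construction shows which hypothesis fails.

\begin{prop}[The Nuisance Rate Is Unattainable]\label{prop:nuisance}
Let $P_0$ satisfy Assumptions~\ref{ass:margin} and~\ref{ass:center} with $r\ge2$. No sequence of estimators $\wh\tau_n$ satisfies \eqref{eq:rate} at every $P\in\calN_\delta$.
\end{prop}

We next measure the distance from the root-$n$ rate.

\begin{theorem}[Minimax Lower Bound]\label{thm:rate}
Let $P_0$ satisfy Assumptions~\ref{ass:margin} and~\ref{ass:center} with $r\ge3$, and suppose every triple in $\calL$ has $p<\infty$. There is a $c>0$ such that, for all large $n$,
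\[
\inf_{\wh V_n}\sup_{P\in\calN_\delta}P^n\Big(|\wh V_n-V(P)|\ge c\,(n\log n)^{-\frac{1+\delta}{2+\delta r}}\Big)\ge\frac13 .
\]
If $\calL$ contains triples with $p=\infty$, the same holds with $c$ replaced by $(\log n)^{-C}$.
\end{theorem}

For instance, if $\delta=1$ and non-response depends on five covariates, no amount of coordinatewise smoothness gives a rate better than $n^{-2/7}$, up to logarithms.

\begin{rmk}[Scope]\label{rmk:scope}
The lower bounds hold in every model that contains $\calN$, including models with an unknown design. They do not cover non-response that is determined by discrete covariates. Nor do they cover structural restrictions, such as linear blip effects, a single index, bounded mixed derivatives, or a prescribed shape for $T_P$. Such restrictions can make \eqref{eq:rate} attainable. Conservative one-sided bounds, as in Theorem~4 of \cite{LvdL}, are also unaffected.
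\end{rmk}

\section{Sharpness via Band-Limited Smoothing}\label{sec:upper}

In this section the design is known. Fix $2\le p<\infty$ and $\delta,L,s_1,\dots,s_d>0$. Let $\calP$ be the set of laws that have this design, satisfy Assumption~\ref{ass:model}, and obey
\[
F_P(t)\le Lt^\delta\ \text{ for all }t>0,\qquad |\tau_P|_{i,s_i,p}\le L\ \text{ for all }i.
\]
The relevant summary of this class is
\[
\kappa:=\Big(\frac1\delta+\frac1p\Big)\sum_{i=1}^d\frac1{s_i}.
\]
By Proposition~\ref{prop:ceiling}, $\kappa\ge r(P)$ for every $P\in\calP$.

Like \cite{WCAS}, we smooth the choice between treatments using a parameter $\beta$. Let $\nu:\mathbb R\to[0,1]$ be even, infinitely differentiable and supported in $[-1,1]$, with $\nu(0)=1$. Our smoothed sign function is
\[
\Lambda(y):=\frac1\pi\int\frac{\sin(\omega y)}{\omega}\,\nu(\omega)\,d\omega .
\]
We apply it to a kernel approximation of the CATE. Put $h_i:=\beta^{-(1+\delta/p)/s_i}$ and $k_i:=\lfloor s_i\rfloor+1$, and take $\beta$ large enough that $k_ih_i\le1/2$ for all $i$. Define
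\[
S_ig(x):=\sum_{l=1}^{k_i}(-1)^{l+1}\binom{k_i}{l}\int_0^1g(x\pm lyh_i\mathbf e_i)\,dy,
\]
with the plus sign if $x_i\le1/2$ and the minus sign otherwise. Let $S:=S_1\cdots S_d$, and let $S(x,x')$ be its integral kernel.

Assume for simplicity that $n$ is even, and split the sample in half. The estimator has three steps.
\begin{enumerate}
\item Draw $N\sim\mathrm{Poisson}(n/4)$ independently of the data. If $N>n/2$, set $\wh\Lambda:=0$. Otherwise use the first $N$ observations of the first half to form
\[
\wh\Lambda(x):=\frac1\pi\int\frac{\prod_{l\le N}\{1+\ii\omega G_x(Z_l)\}-1}{\ii\omega}\,\nu(\omega)\,d\omega,
\qquad G_x(Z):=\frac{4\beta}{n}\,\frac{S(x,X)(2A-1)Y}{f(X)\,e(A\mid X)}.
\]
This is real, since the integrand at $-\omega$ is the conjugate of that at $\omega$.
\item On the same half, fit a regression estimate $\wh Q$ with values in $[-1,1]$ that is $L^2$-consistent at every law. A histogram suffices \cite[Chapter~4]{GKKW}.
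\item On the second half, average the score $\Psi(Z;\wh\Lambda,\wh Q)$, where
\[
\Psi(Z;\lambda,Q):=\sum_{a=0}^1\frac{1+(2a-1)\lambda(X)}2\Big\{Q(a,X)+\frac{\one\{A=a\}}{e(a\mid X)}\big(Y-Q(a,X)\big)\Big\}.
\]
\end{enumerate}
Repeat with the halves exchanged, average the two results, and truncate to $[-2,2]$. Call the result $\wh V_n^\beta$. The remaining results are proved in Appendix~\ref{app:upper}.

\begin{theorem}\label{thm:upper}
For a known design, the following hold.
\begin{enumerate}
\item If $\kappa<2$ and $n^{1/(2+2\delta)}\ll\beta\ll n^{1/(2+\delta\kappa)}$, then $\wh V_n^\beta$ is asymptotically linear at every $P\in\calP$, with influence function $\rho_V(Z):=\Psi(Z;\sgn\tau_P,Q_P)-V(P)$.
\item If $\kappa=2$ and $\beta=n^{1/(2+2\delta)}$, then $\sup_{P\in\calP}\E(\wh V_n^\beta-V(P))^2\lesssim n^{-1}$.
\item If $\kappa>2$ and $\beta=(cn\log n)^{1/(2+\delta\kappa)}$ for a small constant $c$, then
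\[
\sup_{P\in\calP}\E(\wh V_n^\beta-V(P))^2\lesssim(n\log n)^{-\frac{2(1+\delta)}{2+\delta\kappa}}.
\]
\end{enumerate}
\end{theorem}

The function $\rho_V$ is the influence function of the softmax estimator in \cite{WCAS}.

\begin{corollary}[Sharpness]\label{cor:sharp}
Under $P_0$, let $X$ be uniform, $e\equiv1/2$, $Y\in\{-1,1\}$, $Q_0(0,\cdot)=0$, and
\[
\tau_0(x):=\frac12\Big(1-16\sum_{i\le r}(x_i-\tfrac12)^2\Big)_+^{1/\delta}.
\]
This law satisfies Assumptions~\ref{ass:margin} and~\ref{ass:center} and has non-response dimension $r$. Let $\calL:=\{(i,s_i,2):i\le d\}$, where $s_i=1/\delta+1/2$ for $i\le r$ and $s_i=d(1/\delta+1/2)$ otherwise.
\begin{enumerate}
\item If $r=1$, some estimator is asymptotically linear throughout $\calN_\delta\cup\calN_F$.
\item If $r=d=2$, some estimator has root mean squared error $O(n^{-1/2})$ uniformly over $\calN_\delta\cup\calN_F$, but none is asymptotically linear throughout either set.
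\item If $r=d\ge3$, the minimax root mean squared error over $\calN_\delta$ is of exact order $(n\log n)^{-(1+\delta)/(2+\delta r)}$.
\end{enumerate}
\end{corollary}

\begin{rmk}
Take $p=2$ and a common smoothness $s$. The classical regression rate $n^{-s/(2s+d)}$ is $o(a_n)$ exactly when $\kappa<1$. Such a class contains no law in which some but not all units respond. The classical rate therefore cannot verify \eqref{eq:rate} at such laws, even when $d=1$. With a known design, Theorem~\ref{thm:upper} needs only $\kappa<2$, which is half as much smoothness and does permit $r=1$.
\end{rmk}

\section{Conclusion}

Margin and smoothness assumptions cannot be chosen separately when some units do not respond to treatment. In our setting, coordinatewise smoothness can support asymptotic linearity when non-response depends on one continuous covariate, and the root-$n$ rate when it depends on two. Beyond that it supports neither. Applications with richer non-response must justify their nuisance rates through other structure, such as that listed in Remark~\ref{rmk:scope}.

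Several questions remain. For $r=2$, we have not decided whether a non-linear estimator can be asymptotically normal everywhere. Our upper bounds use a known design and known exponents. Finally, we have not determined the exact logarithm for $p=\infty$, a case that \cite{HJM} also leave open for the $L^1$ norm.

\appendix

\section{Proofs from Section~\ref{sec:back}}\label{app:ceiling}

\begin{proof}[Proof of Proposition~\ref{prop:ceiling}]
Let $k:=\lfloor s\rfloor+1$. Let $B_h$ be the set of $x$ such that the points $x,x+h\mathbf e_i,\dots,x+kh\mathbf e_i$ lie in the cube, exactly one of them lies outside $T_P$, and that one is the first or the last. Let $m_0$ be the $(d-1)$-dimensional measure of the lines in direction $i$ that meet $T_P$ in a set of length strictly between $0$ and $1$, with $m_0=1$ if $d=1$. Since $i$ is active, $m_0>0$. We claim that
\begin{equation}\label{eq:perimeter}
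\liminf_{h\to0}\Leb(B_h)/h\ge m_0 .
\end{equation}

Fix such a line and let $E\subset[0,1]$ be its intersection with $T_P$. Choose Lebesgue density points $y,y'\in(0,1)$ of $E$ and of its complement. Suppose $y<y'$; the other case is the mirror image. For $z\in[0,h)$, the lattice $z+h\mathbb Z$ has $k$ points in $[y,y+kh)$ and one point in $[y',y'+h)$. Outside a set of offsets $z$ of measure
\[
\Leb([y,y+kh)\setminus E)+\Leb([y',y'+h)\cap E)=o(h),
\]
the former points all lie in $E$ and the latter does not. Move right from those $k$ points to the first lattice point outside $E$. Its $k$ predecessors lie in $E$, so the lattice meets $B_h$. Integrating over $z$, the line meets $B_h$ in length at least $h-o(h)$. Fatou's lemma gives \eqref{eq:perimeter}.

On $B_h$, the quantity $|\Delta^k_{i,h}\tau_P(x)|$ is non-zero and equals $|\tau_P(x)|$ or $|\tau_P(x+kh\mathbf e_i)|$. Put $c:=\eta m_0/8$. By \eqref{eq:quantile}, the subset of $B_h$ on which it is smaller than $q_P(ch)$ has Lebesgue measure at most $2ch/\eta=m_0h/4$. For small $h$ we also have $\Leb(B_h)\ge m_0h/2$. Hence
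\[
h^s|\tau_P|_{i,s,p}\ge\|\Delta^k_{i,h}\tau_P\|_p\ge(m_0h/4)^{1/p}q_P(ch).
\]
This proves the first claim for small $y$, and $q_P\le2$ covers the rest. If $F_P(t)\lesssim t^\delta$, then \eqref{eq:quantile} gives $q_P(y)\gtrsim y^{1/\delta}$. Letting $y\to0$ yields $s-1/p\le1/\delta$.
\end{proof}

\section{Proofs from Section~\ref{sec:lower}}\label{app:lower}

\subsection{Perturbations That Preserve Smoothness and Margin}

Number the active coordinates $1,\dots,r$ and write $x^\circ:=(x_1,\dots,x_r)$. Averaging over an inactive coordinate leaves $\one_{T_0}$ unchanged almost everywhere, so $\one_{T_0}$ is almost everywhere a function of $x^\circ$. Since $T_0$ contains a ball, there is an open cube $D\subset(0,1)^r$ such that $\tau_0=0$ almost everywhere on $\{x^\circ\in D\}$.

Define
\[
\xi(Z):=\one\{X\in T_0\}\,\frac{A\,(Y-Q_0(1,X))}{\Var_{P_0}(Y\mid A=1,X)},\qquad |\xi|\le2/v .
\]
For $u$ supported in $\{x^\circ\in D\}$ with $\|u\|_\infty\le v/2$, let $dP_u:=(1+u(X)\xi)\,dP_0$. We have $\E[\xi\mid X,A]=0$, and $\E[\xi Y\mid X,A=1]=1$ on $T_0$. So $P_u$ is a probability law with the design and control regression of $P_0$, and
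\begin{equation}\label{eq:value}
\tau_{P_u}=\tau_0+u,\qquad V(P_u)=V(P_0)+\int u_+f .
\end{equation}

Our bumps are built from a non-decreasing profile $g$ on $(0,1)$ and a shape $\phi$ on $[0,1]$.
\begin{itemize}
\item For $\calN_\delta$, take $g(y):=y^{1/\delta}$ and $\phi(z):=1-z$.
\item For $\calN_F$, let $\bar y:=P_0(X\notin T_0)$ and let $\chi$ be a smooth probability density supported in $[1/2,1]$. Take $g(y):=\int q_0(\bar yyz)\chi(z)\,dz$. Let $\phi$ be smooth and non-increasing, equal to $1/2$ on $[0,1/4]$ and to $1-z$ on $[3/4,1]$.
\end{itemize}
In the second case $q_0(\bar yy/2)\le g(y)\le q_0(\bar yy)$. Differentiating $g(y)=\int q_0(\bar yz)\chi(z/y)y^{-1}dz$ gives $|g^{(l)}(y)|\le C_ly^{-l}q_0(\bar yy)$. In both cases, Proposition~\ref{prop:ceiling} therefore shows that whenever $i$ is active and $|\tau_0|_{i,s,p}<\infty$,
\begin{equation}\label{eq:profile}
|g^{(l)}(y)|\le C_l\,y^{s-1/p-l}\qquad\text{for all } l\ge0,\ 0<y<1.
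\end{equation}

Fix $\alpha\in(0,1]$. For a ball in $D$ with center $o$ and radius $h$, put
\[
R(x):=h\,\phi\big(|x^\circ-o|^2/h^2\big)\ \text{ if }|x^\circ-o|<h,\qquad R(x):=0\ \text{ otherwise}.
\]
The corresponding \emph{bump} is $\psi:=g(\alpha R)$ on $\{R>0\}$, and zero elsewhere. Let $t_h:=\max\psi$. Since $\psi\gtrsim t_h$ on the ball of half the radius,
\begin{equation}\label{eq:mass}
\int\psi\asymp h^rt_h,\qquad\int\psi^2\asymp h^rt_h^2 .
\end{equation}
In both cases $t_h\le v/2$ for small $h$.

\begin{lemma}\label{lem:bump}
Let $r\ge1$ and $i\le r$, and suppose \eqref{eq:profile} holds for $(s,p)$. Then $|\psi|_{i,s,p}\le C\alpha^{s-1/p}h^{(r-1)/p}$, where $C$ does not depend on $\alpha$, $h$ or $o$.
\end{lemma}

\begin{proof}
Put $\sigma:=s-1/p$ and $k:=\lfloor s\rfloor+1$. The function $R$ is Lipschitz with a constant $C_0$ independent of $h$. On $\{R>0\}$ it satisfies $|\partial_i^lR|\lesssim h^{1-l}\le R^{1-l}$ for $l\ge1$. The chain rule and \eqref{eq:profile} give, on this set,
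\[
\psi\lesssim\alpha^\sigma R^\sigma,\qquad|\partial_i^k\psi|\lesssim\alpha^\sigma R^{\sigma-k}.
\]
Also $\phi(z)\ge(1-z)/4$, so
\begin{equation}\label{eq:shell}
\Leb\{0<R\le y\}\lesssim h^{r-1}y\qquad\text{for all }y>0 .
\end{equation}
Fix a step $z>0$. If $R(x)>2kC_0z$, then $R$ stays within a factor two of $R(x)$ on the segment from $x$ to $x+kz\mathbf e_i$. Hence $|\Delta^k_{i,z}\psi(x)|\lesssim\alpha^\sigma z^kR(x)^{\sigma-k}$. Otherwise $R\le3kC_0z$ at all $k+1$ points, and we bound the difference by the values of $\psi$ there.

For $p=\infty$, both cases give $C\alpha^sz^s$. For $p<\infty$, we sum over dyadic ranges of $R$ using \eqref{eq:shell}:
\[
\|\Delta^k_{i,z}\psi\|_p^p\lesssim\alpha^{\sigma p}h^{r-1}z^{sp}\sum_{j\ge0}\big(2^{-j(k-s)p}+2^{-jsp}\big).
\]
The series converges because $0<s<k$.
\end{proof}

From now on $r\ge2$. A \emph{bump sum} is a finite or countable sum $u=\sum_j\theta_j\psi_j$ of bumps on disjoint balls in $D$, with a common $\alpha$, radii $h_j$ and bounded integer coefficients. Fix $\bar p\ge2$ that is at least every finite $p$ appearing in $\calL$, and set
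\[
\cost(u):=\sum_j|\theta_j|^{\bar p}h_j^{r-1}.
\]

\begin{lemma}\label{lem:member}
There is a $c_1\in(0,1)$ such that $P_u\in\calN$ for every bump sum satisfying $\|u\|_\infty\le v/2$, $\cost(u)\le c_1\alpha$, and $\alpha^s\sup_j|\theta_j|\le c_1$ for all $(i,s,\infty)\in\calL$.
\end{lemma}

\begin{proof}
The support of $u$ has probability at most $C\cost(u)$. The seminorms of $u$ in inactive directions vanish. In an active direction, at most $k+1$ bumps contribute to each difference $\Delta^k_{i,z}u(x)$. So, whenever $|\tau_0|_{i,s,p}<\infty$, Lemma~\ref{lem:bump} gives
\[
|u|_{i,s,p}\lesssim\Big(\alpha^{-1}\sum_j|\theta_j|^ph_j^{r-1}\Big)^{1/p}\ \text{ if }p<\infty,\qquad
|u|_{i,s,\infty}\lesssim\alpha^s\sup_j|\theta_j| .
\]
These bounds are finite. For small $c_1$ they are at most $\epsilon$ on $\calL$.

It remains to check the margin. The supports of $u$ and $\tau_0$ are disjoint, so their contributions add. For $\calN_\delta$, we have $\Leb\{R>y\}=Ch^r(1-y/h)^{r/2}$ on $(0,h)$. Since $r\ge2$, $R(X)$ has density at most $Ch^{r-1}$ there. Thus, for $|\theta_j|\ge1$, the variable $|\theta_j|\psi_j(X)$ has density at most $C\alpha^{-1}h_j^{r-1}t^{\delta-1}$ on $(0,\infty)$. The sum over $j$ is at most $Cc_1t^{\delta-1}$.

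For $\calN_F$, the event $0<|\theta_j|\psi_j\le t$ implies $q_0(\bar y\alpha R/2)\le t$. By \eqref{eq:quantile}, this implies $R\le2F_0(t)/(\bar y\alpha)$. By \eqref{eq:shell}, these events have total probability at most $Cc_1F_0(t)$. Taking $c_1$ small finishes both cases.
\end{proof}

\subsection{Sparse Mixtures}

In this subsection all coefficients lie in $\{-1,0,1\}$. We fix $\alpha$ so that $\alpha^s\le c_1$ for all $(i,s,\infty)\in\calL$.

Let $w$ be a finite bump sum with $\|w\|_\infty\le v/2$, and put $\bar P:=P_w$. Let $D'\subset D$ be an open cube over which $w$ vanishes. Fix a budget $\zeta>0$ and a shift $b>0$. For small $h$, place bumps $\psi_1,\dots,\psi_J$ on $J\asymp h^{-r}$ disjoint balls of radius $h$ in $D'$. Define
\[
m:=\frac{\zeta h^{1-r}}{2J}\asymp h,\qquad \mu_h:=\frac m2\sum_j\int\psi_jf\asymp ht_h,\qquad n:=\lceil b^2/\mu_h^2\rceil .
\]
Then $n\to\infty$ as $h\to0$. For $z\in(0,1]$, let the $\theta_j$ be independent, equal to $1$ and $-1$ with probability $zm/2$ each, and zero otherwise. Put $u:=\sum_j\theta_j\psi_j$, and let $\M_z$ be the resulting mixture of the laws $P^n_{w+u}$.

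\begin{lemma}\label{lem:sparse}
As $h\to0$ with $w,D',\zeta,b,z$ fixed, the following hold.
\begin{enumerate}
\item $\cost(u)\to z\zeta/2$ and $\sqrt n\{V(P_{w+u})-V(\bar P)\}\to zb$ in probability.
\item $\chi^2(\M_z,\bar P^n)=O(h^{r-2})$.
\item For mean-zero $\varphi\in L^2(\bar P)$, $\E_{\M_z}\big(n^{-1/2}\sum_l\varphi(Z_l)\big)^2\le(1+o(1))\,\E_{\bar P}\varphi^2$.
\item For $\calN_\delta$ and $z=1$, we have $\|u\|_2\ge c\,b^{(2+\delta)/(2+2\delta)}a_n$ with probability tending to one, where $c$ does not depend on $b$.
\end{enumerate}
\end{lemma}

\begin{proof}
The two quantities in the first point have means $z\zeta/2$ and $z\sqrt n\mu_h\to zb$, by \eqref{eq:value}. Each is a sum of independent Bernoulli variables with comparable weights. Its relative variance is therefore $O(1/(Jm))=O(h^{r-1})\to0$.

Put $v_j:=\E_{\bar P}[\psi_j^2\xi^2]$ and $\lambda:=n\max_jv_j$. By \eqref{eq:mass}, $\lambda\lesssim nh^rt_h^2\lesssim h^{r-2}$. Since $u$ and $w$ have disjoint supports, $dP_{w+u}/d\bar P=1+u\xi$. For an independent copy $\theta'$ of $\theta$,
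\[
1+\chi^2(\M_z,\bar P^n)=\E\Big(1+\sum_j\theta_j\theta_j'v_j\Big)^n\le\prod_j\E\exp(n\theta_j\theta_j'v_j)\le\exp\{Jm^2(\cosh\lambda-1)\}.
\]
As $\lambda$ is bounded, the exponent is $O(h^{2-r}\lambda^2)=O(h^{r-2})$.

For the third point, each observation has marginal law $\bar P$ under $\M_z$, because $\E\theta_j=0$. By Cauchy--Schwarz on each of the disjoint supports,
\[
\E_{\M_z}[\varphi(Z_1)\varphi(Z_2)]=zm\sum_j\big(\E_{\bar P}[\varphi\psi_j\xi]\big)^2\le m\max_jv_j\cdot\E_{\bar P}\varphi^2 .
\]
The second moment in question is thus at most $(1+m\lambda)\E_{\bar P}\varphi^2$.

For the last point, $t_h\asymp h^{1/\delta}$ and $\mu_h\asymp h^{1+1/\delta}$. By the first point and \eqref{eq:mass}, with probability tending to one,
\[
\|u\|_2\gtrsim h^{1/2}t_h\asymp\mu_h^{(2+\delta)/(2+2\delta)}.
\]
These constants do not involve $b$, and $\mu_h\ge b/\sqrt n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
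Choose disjoint open cubes $D_1,D_2,\ldots\subset D$, and set $w_0:=0$ and $n_0:=1$. At stage $j$, we apply Lemma~\ref{lem:sparse} with
\[
w=w_{j-1},\qquad D'=D_j,\qquad\zeta=\zeta_j:=2^{-j}\min\{c_1\alpha,\,n_{j-1}^{-4}\}.
\]
We will find $n_j>n_{j-1}$ and a finite bump sum $u_j$ over $D_j$, with $\cost(u_j)\le\zeta_j$ and $\|u_j\|_\infty\le v/2$, such that $w_j:=w_{j-1}+u_j$ satisfies
\begin{equation}\label{eq:stage}
P_{w_j}^{n_j}\big(\sqrt{n_j}\,|\wh V_{n_j}-V(P_{w_j})|\ge j\big)\ge1-2/j .
\end{equation}

\paragraph{Passing to a Fixed Law.}
Suppose this has been done, and let $w_\infty:=\sum_ju_j$. By Lemma~\ref{lem:member}, each $P_{w_j}$ and the law $P:=P_{w_\infty}$ lie in $\calN$. Moreover, $\|w_\infty-w_j\|_2^2\lesssim\sum_{l>j}\zeta_l\le n_j^{-4}$. Therefore
\[
\TV(P^{n_j},P_{w_j}^{n_j})\lesssim n_j\|w_\infty-w_j\|_2\to0,\qquad\sqrt{n_j}\,|V(P)-V(P_{w_j})|\to0 .
\]
With \eqref{eq:stage}, this shows that $\sqrt{n_j}\,|\wh V_{n_j}-V(P)|\to\infty$ in $P$-probability.

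\paragraph{Stage $j$ for the Second Part.}
Let $r\ge3$ and take $b=5j^2$. The events
\[
E_l:=\big\{|\sqrt n(\wh V_n-V(\bar P))-5jl|\le j+1\big\},\qquad l=1,\dots,j,
\]
are disjoint, so for each $h$ one of them has $\bar P^n(E_l)\le1/j$. Use the mixture with $z=l/j$. There are finitely many such $z$, and $n$ does not depend on $z$. Since $\chi^2\to0$, we have $\M_z(E_l)\le1/j+o(1)$.

With probability tending to one, $\cost(u)\le\zeta_j$ and $\sqrt n\{V(P_{w+u})-V(\bar P)\}$ is within $1$ of $5jl$. When this happens and $E_l$ fails, $\sqrt n|\wh V_n-V(P_{w+u})|\ge j$. For small $h$, some realization $u_j$ of $u$ therefore meets the budget and satisfies \eqref{eq:stage}.

\paragraph{Stage $j$ for the First Part.}
Let $r\ge2$, and suppose for contradiction that $\wh V_n$ is asymptotically linear throughout $\calN$. Let $\varphi$ be its influence function at $\bar P$, and put $B:=\{j(1+\E_{\bar P}\varphi^2)\}^{1/2}$. Take $z=1$ and $b=B+j+2$.

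By Cauchy--Schwarz, $\M_1(E)^2\le(1+\chi^2)\bar P^n(E)$ for every event $E$. Since $\chi^2$ is bounded, the remainder in the linear expansion also tends to zero under $\M_1$. The third point of Lemma~\ref{lem:sparse} and Chebyshev's inequality give
\[
\M_1\big(\sqrt n\,|\wh V_n-V(\bar P)|>B+1\big)\le1/j+o(1).
\]
Meanwhile $\cost(u)\le\zeta_j$ and $\sqrt n\{V(P_{w+u})-V(\bar P)\}\ge B+j+1$ with probability tending to one. This again yields \eqref{eq:stage}. At the limit law $P\in\calN$, the sequence $\sqrt n(\wh V_n-V(P))$ is then not tight, which contradicts asymptotic linearity at $P$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:nuisance}]
Suppose \eqref{eq:rate} holds throughout $\calN_\delta$, and use the same stages. At stage $j$ take $z=1$, and take $b$ so large that the last point of Lemma~\ref{lem:sparse} gives $\|u\|_2\ge3a_n$ with probability tending to one. Since $\chi^2$ is bounded, $\M_1(\|\wh\tau_n-\tau_{\bar P}\|_2>a_n)\to0$. We can therefore choose $u_j$ and $n_j$ so that $\|\wh\tau_{n_j}-\tau_{P_{w_j}}\|_2\ge2a_{n_j}$ with $P_{w_j}$-probability at least $1-2/j$. Since $\|w_\infty-w_j\|_2\lesssim n_j^{-2}$, the limit law satisfies $P^{n_j}(\|\wh\tau_{n_j}-\tau_P\|_2\ge a_{n_j})\to1$. This is a contradiction.
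\end{proof}

\subsection{Moment Matching}

We need priors that match many moments, have a bounded moment of order $\bar p$, and put no mass on small non-zero values.

\begin{lemma}\label{lem:moments}
There are $c,C>0$ such that, for every large integer $K$, there are symmetric probability measures $\Pi_0,\Pi_1$ on the integers in $[-2K,2K]$ that have the same moments through order $2K$ and satisfy
\[
\int|\theta|^{\bar p}\,d(\Pi_0+\Pi_1)\le C,\qquad\int\theta_+\,d(\Pi_1-\Pi_0)\ge c .
\]
\end{lemma}

\begin{proof}
Fix an integer $M$ with $2M\ge\bar p+2$. For $K\ge M$, let $\calX:=\{1,3,\dots,2M-1\}\cup\{2,4,\dots,2K\}$. Define weights by the partial fraction expansion
\begin{equation}\label{eq:partial}
\frac1{z\prod_{x\in\calX}(1+z/x^2)}=\sum_{x\in\calX\cup\{0\}}\frac{W_x}{z+x^2},\qquad
W_0=1,\quad W_x=-\prod_{x'\in\calX\setminus\{x\}}\Big(1-\frac{x^2}{x'^2}\Big)^{-1}.
\end{equation}
The left side is $O(z^{-K-M-1})$ at infinity. Hence $\sum_xW_xx^{2l}=0$ for $0\le l\le K$.

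For even $x=2j$, the factors with even $x'$ have product
\[
\prod_{l\le K,\ l\ne j}\Big|1-\frac{j^2}{l^2}\Big|=\frac{(K-j)!\,(K+j)!}{2\,(K!)^2}\ge\frac12 .
\]
The factors with odd $x'$ have product at least $cx^{2M}$ in absolute value. So $|W_x|\lesssim x^{-2M}$. For each of the $M$ odd values of $x$, the product $\prod_{l\le K}|1-x^2/(2l)^2|$ is non-zero and tends to $2/(\pi x)$, so $|W_x|\lesssim1$. It follows that $\sum_x|W_x|(1+x^{\bar p})\le C$, uniformly in $K$.

Next use $x=\frac2\pi\int_0^\infty x^2/(x^2+y^2)\,dy$, together with $\sum_xW_x=0$ and \eqref{eq:partial} at $z=y^2$:
\[
\sum_xW_xx=-\frac2\pi\int_0^\infty\prod_{x\in\calX}\Big(1+\frac{y^2}{x^2}\Big)^{-1}dy\le-\frac2\pi\int_0^\infty\frac{\pi y}{\sinh(\pi y)}\,dy=-\frac12 .
\]
The positive and negative parts of $(W_x)$ have the same mass, which lies in $[1,C]$. Normalize them and attach an independent random sign, to obtain $\Pi_0$ and $\Pi_1$ respectively.
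\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
Put $K:=\lceil2\log n\rceil$. Let $\alpha$ be the largest number in $(0,1]$ with $2K\alpha^s\le c_1$ for all $(i,s,\infty)\in\calL$. Thus $\alpha=1$ if there is no such triple, and $\alpha\ge(\log n)^{-C}$ in general. For small constants $c_2,c_3$, put
\[
h:=c_2(nK)^{-\delta/(2+\delta r)},\qquad J:=\lfloor c_3\alpha h^{1-r}\rfloor .
\]
Then $J\to\infty$, $Jh^r\to0$, and $J\le n$ for large $n$. Place $J$ bumps on disjoint balls of radius $h$ in $D$, and draw their coefficients independently from $\Pi_0$ or from $\Pi_1$. Call the two mixtures $\M^0$ and $\M^1$. They are well defined because $\|u\|_\infty\le2Kh^{1/\delta}\to0$. Also $\E\cost(u)\le Cc_3\alpha$. For small $c_3$, Markov's inequality and Lemma~\ref{lem:member} show that $P_u\in\calN_\delta$ with probability at least $0.9$ under each prior.

\paragraph{The Mixtures Are Close.}
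Let $v_j:=\E_{P_0}[\psi_j^2\xi^2]$ and $\lambda:=n\max_jv_j\lesssim nh^{r+2/\delta}$. Choose $c_2$ so that $2\mathrm eK\lambda\le1/\mathrm e$. Put
\[
L_{j,\theta}:=\prod_{l\le n}\{1+\theta\psi_j(X_l)\xi(Z_l)\},\qquad\Xi_j:=\int L_{j,\theta}\,d(\Pi_1-\Pi_0)(\theta).
\]
The covariates have the same law under both mixtures. Given the covariates, the groups of observations lying over different balls are independent. Hence $\TV(\M^0,\M^1)\le\frac12\sum_j\E_{P_0}|\Xi_j|$. Since $\E_{P_0}[L_{j,\theta}L_{j,\theta'}]=(1+\theta\theta'v_j)^n$,
\[
\E_{P_0}\Xi_j^2=\sum_{k>2K}\binom nkv_j^k\Big(\int\theta^kd(\Pi_1-\Pi_0)\Big)^2
\le4\sum_{k>2K}\Big(\frac{4\mathrm eK^2\lambda}{k}\Big)^k\le4\mathrm e^{-2K}.
\]
So $\TV(\M^0,\M^1)\le J\mathrm e^{-K}\to0$.

\paragraph{The Values Are Separated.}
By \eqref{eq:value}, \eqref{eq:mass} and Lemma~\ref{lem:moments}, the prior means of $V(P_u)$ differ by
\[
d_n\asymp Jh^r(\alpha h)^{1/\delta}\asymp\alpha^{1+1/\delta}(n\log n)^{-\frac{1+\delta}{2+\delta r}}.
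\]
The prior standard deviations are $O(d_n/\sqrt J)$. Test between the priors by comparing $\wh V_n$ with the midpoint of the two means. Under one of the priors, this test errs with probability at least $1/2-o(1)$. Discard the event that $P_u\notin\calN_\delta$ or that $V(P_u)$ is more than $d_n/4$ from its mean. What remains has probability at least $0.4-o(1)$, and on it $|\wh V_n-V(P_u)|\ge d_n/4$. Both claims follow.
\end{proof}

\section{Proofs from Section~\ref{sec:upper}}\label{app:upper}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Write $\tau=\tau_P$. All constants are uniform over $\calP$. Extend each training half by independent observations, so that $\wh\Lambda$ can be computed for every $N$. This changes the truncated estimator with probability $O(\mathrm e^{-cn})$, so it suffices to study the extended version.

\paragraph{Approximation.}
The function $\tau-S_i\tau$ is, up to sign, an average of forward or backward differences of order $k_i$ with step at most $h_i$. Thus $\|\tau-S_i\tau\|_p\le2Lh_i^{s_i}$. The kernel of $S_i$ in the $i$th variable is $O(1/h_i)$ and vanishes at distances above $k_ih_i$, so $S_i$ is uniformly bounded on $L^p$. Telescoping gives
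\begin{equation}\label{eq:approx}
\|S\tau-\tau\|_p\lesssim\beta^{-1-\delta/p}.
\end{equation}
Since $\prod_ih_i=\beta^{-\delta\kappa}$, the kernel $S(x,\cdot)$ is $O(\beta^{\delta\kappa})$ and is supported on a box of volume $O(\beta^{-\delta\kappa})$ around $x$.

For $k\ge1$ we have $\Lambda^{(k)}(y)=\frac1\pi\int(\ii\omega)^{k-1}\mathrm e^{\ii\omega y}\nu(\omega)\,d\omega$, so $|\Lambda^{(k)}|\le1$. The function $\Lambda'$ is even, decays faster than any power, and has integral $2\nu(0)=2$. Fix an integer $M>2+\delta$. Integration by parts gives
\[
|\Lambda(y)-\sgn y|\lesssim(1+|y|)^{-M},\qquad|\Lambda^{(k)}(y)|\lesssim k^M(1+|y|)^{-M}.
\]
Put $\Omega:=(1+\beta|\tau|)^{-M}+\one\{|S\tau-\tau|\ge|\tau|/2\}$. Where the indicator vanishes, $S\tau$ has the sign of $\tau$ and at least half its size. Hence
\begin{equation}\label{eq:envelope}
|\Lambda(\beta S\tau)-\sgn\tau|\lesssim\Omega,\qquad|\Lambda^{(k)}(\beta S\tau)|\lesssim k^M\Omega .
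\end{equation}
We claim that
\begin{equation}\label{eq:weights}
\int_{\tau\ne0}|\tau|^j\,\Omega\lesssim\beta^{-j-\delta},\qquad j=0,1,2 .
\end{equation}
The region $0<|\tau|\le1/\beta$ contributes $O(\beta^{-j-\delta})$ by the margin bound. On its complement, the first term of $\Omega$ contributes at most $C\beta^{-j-\delta}\sum_{l\ge0}2^{l(j+\delta-M)}$, by a dyadic decomposition. The second term contributes at most
\[
2^p\int_{|\tau|>1/\beta}|\tau|^{j-p}|S\tau-\tau|^p\lesssim\beta^{p-j}\beta^{-p-\delta},
\]
by \eqref{eq:approx} and $p\ge2$. This proves \eqref{eq:weights}.

\paragraph{Exact Moments of $\wh\Lambda$.}
For bounded complex $g$, Poisson sampling gives $\E\prod_{l\le N}\{1+g(Z_l)\}=\exp\{\frac n4\E g(Z)\}$. Write $U_x(\omega)$ for the product in the definition of $\wh\Lambda$. Put $y_x:=\beta S\tau(x)=\frac n4\E G_x$ and $\Gamma(x,x'):=\frac n4\E[G_xG_{x'}]$. Then
\[
\E U_x(\omega)=\mathrm e^{\ii\omega y_x},\qquad
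\E[U_x(\omega)U_{x'}(\omega')]=\exp\{\ii\omega y_x+\ii\omega'y_{x'}-\omega\omega'\Gamma(x,x')\}.
\]
For $|\omega|\le1$ we have $|U_x(\omega)-1|/|\omega|\le(1+\sup|G_x|)^N$, which has finite moments. We may therefore expand the exponential and integrate, to obtain
\begin{equation}\label{eq:cov}
\E\wh\Lambda(x)=\Lambda(y_x),\qquad
\Cov(\wh\Lambda(x),\wh\Lambda(x'))=\sum_{k\ge1}\frac{\Gamma(x,x')^k}{k!}\Lambda^{(k)}(y_x)\Lambda^{(k)}(y_{x'}).
\end{equation}
The kernel bounds give $|\Gamma|\le\gamma:=C\beta^{2+\delta\kappa}/n$. They also show that $\Gamma(x,\cdot)$ vanishes outside a set of volume $O(\beta^{-\delta\kappa})$. In particular, $\Var\,\wh\Lambda(x)\le\mathrm e^\gamma-1$.

\paragraph{Mean Squared Error.}
Given the training data, the score has mean $V(P)+W/2$, where
\[
W:=\int\tau\,(\wh\Lambda-\sgn\tau)\,f .
\]
By \eqref{eq:envelope}, \eqref{eq:weights} and \eqref{eq:cov}, $|\E W|\lesssim\beta^{-1-\delta}$. Let $b_k:=\tau f\Lambda^{(k)}(\beta S\tau)$. Since $\Omega^2\le2\Omega$, the same displays give $\|b_k\|_2^2\lesssim k^{2M}\beta^{-2-\delta}$. Using $2|b_k(x)b_k(x')|\le b_k(x)^2+b_k(x')^2$ and the support of $\Gamma$,
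\[
\Var\,W\lesssim\sum_{k\ge1}\frac{\gamma^k}{k!}\,\beta^{-\delta\kappa}\|b_k\|_2^2
\lesssim\beta^{-\delta\kappa-2-\delta}\gamma\,\mathrm e^{2\gamma}\lesssim\frac{\beta^{-\delta}\mathrm e^{2\gamma}}n .
\]
The average over the evaluation half has conditional variance $O((1+\|\wh\Lambda\|_2^2)/n)$, whose expectation is $O(\mathrm e^\gamma/n)$. Averaging the two folds and truncating cannot increase the mean squared error, so
\[
\E(\wh V_n^\beta-V(P))^2\lesssim\beta^{-2(1+\delta)}+n^{-1}\exp\{C\beta^{2+\delta\kappa}/n\}.
\]
The second claim follows at once. In the third, the last term equals $n^{Cc-1}$. It is negligible for small $c$, because $2(1+\delta)<2+\delta\kappa$.

\paragraph{Asymptotic Linearity.}
Under the conditions of the first claim, $\gamma\to0$ and $\sqrt n\,W\to0$ in $L^2$. On $\{\tau=0\}$ we have $|\Lambda(\beta S\tau)|\le\beta|S\tau-\tau|$. With \eqref{eq:approx}, \eqref{eq:envelope} and \eqref{eq:weights}, this gives
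\[
\E\|\wh\Lambda-\sgn\tau\|_2^2\lesssim\mathrm e^\gamma-1+\beta^{-\delta}+\beta^{-2\delta/p}\to0 .
\]
Since $\wh Q$ is bounded and consistent, $\Psi(\cdot;\wh\Lambda,\wh Q)-\Psi(\cdot;\sgn\tau,Q_P)$ tends to zero in $L^2(P)$, in probability. By Chebyshev's inequality, conditionally on the training data, its centered average over the evaluation half is $o_P(n^{-1/2})$. Combining the two folds gives the linear expansion. Truncation has no effect with probability tending to one, since $|V(P)|\le1$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sharp}]
The responders form a ball in the first $r$ coordinates, so exactly these coordinates are active. Assumption~\ref{ass:center} holds with $v=1$, and $q_0(0+)=0$. We have $P_0(\tau_0(X)>t)=C\{1-(2t)^\delta\}^{r/2}$ for $0<t<1/2$, which gives Assumption~\ref{ass:margin} with $c_0=1/4$.

The function $\tau_0$ is a multiple of a bump with profile $y^{1/\delta}$ and radius $1/4$. This profile satisfies \eqref{eq:profile} for $(s,p)=(1/\delta+1/2,2)$, and the proof of Lemma~\ref{lem:bump} does not use the location of the ball. The seminorms in $\calL$ are therefore finite.

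It follows that $\calN_\delta\cup\calN_F\subset\calP$ for $p=2$ and some $L$. For this class, $\kappa=1+(d-1)/d<2$ if $r=1$, and $\kappa=r$ if $r=d$. Theorem~\ref{thm:upper} gives the upper bounds, and Theorems~\ref{thm:main} and~\ref{thm:rate} give the lower bounds.
\end{proof}

\end{document}
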